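\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib,algorithm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Estimating the sampling variability of a ranked evolutionary tree\\ from the tree itself}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary trees are often built from a random subsample of the available sequences, and one would like to know how different the tree would have been for another subsample. We show that this can be estimated from the one tree at hand, with no model for the population. Let the population be any ranked binary tree, isochronous or fully heterochronous, with a known number $N\ge 2n$ of leaves. Suppose that we observe, without error, the unlabelled ranked shape spanned by $n$ uniformly chosen leaves. From this shape, a polynomial-time algorithm simulates matrices whose law agrees with the sampling law of the $\mathbf F$-matrix, up to an isometry, within expected Wasserstein distance $O(n^{3/2-1/100})$ in the $d_2$ metric. The bound is uniform over all populations. The fluctuations being estimated need not be Gaussian. They are always $O(n^{3/2})$, and they have this order for isochronous populations whose mean shape is at distance of order $n^2$ from the caterpillar. A single tree therefore yields an estimate of the Fr\'echet variance, asymptotically valid confidence balls for the Fr\'echet mean, and the joint law of the distances between repeated subsamples. For ranked tree shapes, this answers the question of representativeness raised by Samyak and Palacios.
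\end{abstract}

\section{Introduction}

A ranked tree shape records the branching pattern of a genealogy and the order of its events, and forgets the names of the leaves. This makes it possible to compare genealogies of different individuals, such as viruses from two regions or cells from two tumours. \citet{Kim} encoded these shapes as integer matrices, called $\mathbf F$-matrices, and used matrix norms as distances between them. \citet{SP} introduced the corresponding Fr\'echet mean, Fr\'echet variance and interquartile balls.

In their study of SARS-CoV-2, \citet[Section 6]{SP} point to a basic difficulty. There are far more sequences than can be analysed together, so a tree is built from a subsample. Is this tree representative of the mean tree over all subsamples of the same size? They address the question empirically, by repeating the whole analysis on several subsamples and plotting the distances between the results.

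Existing theory requires either many trees or a model. The central limit theorem of \citet{SP} concerns the average of many independent $\mathbf F$-matrices with a fixed number of leaves. \citet{Fallesen} obtained moments of all orders under time-homogeneous coalescent models, together with tests of neutrality. \citet{JK} proved limit theorems for the external branches of one large Kingman tree. The confidence sets of \citet{Willis}, for labelled trees, use a sample of trees. For random subsets of the leaves of a fixed tree, \citet{FPS} proved asymptotic normality of phylogenetic diversity, and \citet{NM} computed its variance from the full tree. We know of no earlier method that estimates the sampling law of a ranked shape from one subsample.

In this article, we show that one subsample is enough, whatever the population. We fix an arbitrary ranked binary tree with $N\ge2n$ leaves and observe the exact shape spanned by $n$ uniformly chosen leaves. The space of shapes has diameter of order $n^2$ in the $d_2$ metric. The observed shape is within $O(n^{3/2})$ of the Fr\'echet mean in mean square, and this order is attained by every isochronous population whose mean is not close to the caterpillar (Theorem~\ref{thm:var}). Our main result, Theorem~\ref{thm:main}, is that the law of the shape can be estimated up to an isometry, with error $O(n^{3/2-1/100})$, from that one shape and the number $N$. Since an isometry preserves distances, we can estimate the Fr\'echet variance, the radii of the interquartile balls, and the distances that repeated subsampling would produce (Corollary~\ref{cor:main}).

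There are two obstacles. First, the variability depends on the sample size in an arbitrary way, because the population may look different at different resolutions. Smaller subsamples describe a different resolution, and resampling with replacement creates duplicate leaves. The smoothed bootstrap for local geometric statistics \citep{RKP} needs a density to smooth, and here there is none. Second, the $\mathbf F$-matrix is indexed by ranks, which are themselves random. The resulting fluctuations can be non-Gaussian (Example~\ref{ex}).

We overcome the first obstacle by cutting the observed tree at random leaves, which produces nearly independent pieces. The pieces have unrelated laws, so the variance of each must be estimated from that piece alone. An alternating jackknife series does this without bias, and on a tree the series has very few nonzero terms. We overcome the second by perturbing the ranks of the observed matrix as well as its entries. The simulated law then differs from the true one by a shift of ranks and a translation, which distances do not detect.

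These steps have classical precedents. Estimating a variance from blocks goes back to \citet{Carlstein}. The alternating series is a finite-population form of the iterated jackknife \citep{ES,KR,BH}, and for a count of occupied classes it reduces to a series of the type used by \citet{GT}. Passing from times to ranks is the inversion familiar from quantile processes \citep{Vervaat}.

Section~\ref{sec:prelim} describes how $\mathbf F$-matrices behave under subsampling. Section~\ref{sec:mean} relates the Fr\'echet mean to the mean matrix. Section~\ref{sec:var} gives the order of the Fr\'echet variance and presents the algorithm. Section~\ref{sec:results} contains the main theorem and its consequences, and Section~\ref{sec:disc} discusses its limits. The longer proofs are in the appendix. Throughout, $C$ denotes an absolute constant whose value may change.

\section{Preliminaries}\label{sec:prelim}

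All trees are rooted and binary, with a stem branch above the root. A \emph{ranked} tree carries a total order on its \emph{events}, in which ancestors come first. We treat two types together. In an \emph{isochronous} tree with $n$ leaves, the events are the $n-1$ branchings, and all leaves survive to the end. In a \emph{fully heterochronous} tree \citep{JS}, all $2n-1$ nodes are events. The events divide time into \emph{epochs} $1,\dots,e$, where $e=n$ for the first type and $e=2n$ for the second. Event $k$ separates epochs $k$ and $k+1$.

For a ranked tree $T$, let
\[
\Phi_T(k,l)=\text{the number of branches present in both epoch $k$ and epoch $l$}.
\]
This symmetric array is the $\mathbf F$-matrix, with a shift of indices and a border that is the same for all trees. In the isochronous case, $F_{ij}=\Phi_T(j+1,i+1)$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell_1$ and $\ell_2$ norms over the cells $1\le k\le l\le e$. The distances of \citet{Kim} are then $d_q(T,T')=\|\Phi_T-\Phi_{T'}\|_q$ for $q=1,2$.

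We extend $\Phi_T$ to $[1,e]^2$ by bilinear interpolation, and to $\mathbb R^2$ by moving each argument to the nearest point of $[1,e]$. Each event ends one branch and starts at most two, so
\begin{equation}\label{eq:lip}
|\Phi_T(k,l)-\Phi_T(k',l')|\le 2|k-k'|+2|l-l'|.
\end{equation}

The \emph{population} is a fixed ranked tree with $N$ leaves. To keep the two time scales apart, we call its epochs \emph{levels}. A nonempty set $A$ of leaves spans a ranked tree $T_A$ of the same type. Let $\rho_A(a)$ be the epoch of $T_A$ that contains level $a$, and let
\begin{equation}\label{eq:G}
G_A(a,b)=\Phi_{T_A}(\rho_A(a),\rho_A(b)).
\end{equation}
Both are set to zero when $A=\emptyset$. For fixed levels, we call the functions $A\mapsto\rho_A(a)$ and $A\mapsto G_A(a,b)$ \emph{basic statistics}. Their values on the subsets of a set $A$ are determined by $T_A$ and the epochs $\rho_A(a),\rho_A(b)$.

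The branches present at level $a$ subtend disjoint sets of leaves, called clades. Let $\Pi_a$ be this family of clades. Let $\Lambda_a$ be the set of leaves that end before level $a$, which is empty in the isochronous case. For $a\le b$ and $U\in\Pi_b$, let $U^a$ be the member of $\Pi_a$ containing $U$. The clade $U$ gives a branch of $T_A$ present at both levels exactly when $A$ meets $U$ and misses $U^a\setminus U$. Hence
\begin{equation}\label{eq:void}
G_A(a,b)=\sum_{U\in\Pi_b}\Big(\one\{A\cap (U^a\setminus U)=\emptyset\}-\one\{A\cap U^a=\emptyset\}\Big),
\qquad \rho_A(a)=G_A(a,a)+2|A\cap\Lambda_a|.
\end{equation}

By M\"obius inversion, any function $f$ on the subsets of $A$ has a unique expansion
\begin{equation}\label{eq:mob}
f(A')=\sum_{W\subseteq A}c_W(f,A)\,\one\{A'\cap W=\emptyset\},\qquad
c_W(f,A)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}f(A\setminus W').
\end{equation}

\begin{lemma}\label{lem:basic}
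Let $f$ be a basic statistic.

(a) Adding a leaf to $A$ changes $f(A)$ by at most $2$. If $A\neq\emptyset$, it changes each entry of $\Phi_{T_A}$ by at most $10$.

(b) Order the leaves by a planar drawing of the population, and partition them into intervals $I_0,\dots,I_R$. The \emph{cutting error} $\mathcal E(A)=f(A)-\sum_r f(A\cap I_r)$ changes by at most $4$ when $A$ is altered inside one interval. Moreover, for all levels $a,a'$,
\begin{equation}\label{eq:events}
\sum_r|\rho_{A\cap I_r}(a)-\rho_{A\cap I_r}(a')|\le|\rho_A(a)-\rho_A(a')|.
\end{equation}

(c) $\sum_{W\subseteq A}|c_W(f,A)|\le4|A|$.
\end{lemma}

\begin{proof}
For $a\le b$, we have $G_A(a,b)=\sum_{U\in\Pi_a}\chi_U(A)$, where $\chi_U(A)$ indicates that $A\cap U$ is nonempty and lies in one member of $\Pi_b$. A new leaf affects at most one term, and affects none if it belongs to $\Lambda_a$. This proves the first claim of (a). For the second, choose levels in the two given epochs of $T_A$ and use \eqref{eq:lip} and \eqref{eq:G}.

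The cutting error is $\sum_U[\chi_U(A)-\sum_r\chi_U(A\cap I_r)]$, and clades contained in one interval contribute zero. The clades in $\Pi_a$ are disjoint intervals, so at most two of the remaining ones meet a given $I_r$. Each of their terms changes by at most $2$. Next, a branching of $T_{A\cap I_r}$ is a branching of $T_A$, and $I_r$ contains the two adjacent population leaves that it separates. Thus different intervals have different events, which gives \eqref{eq:events}.

For (c), restrict \eqref{eq:void} to subsets of $A$. The two indicators cancel when $U\cap A=\emptyset$, and every other $U$ contributes at most $2$ to the sum of absolute coefficients. Each leaf of $A\cap\Lambda_a$ contributes at most $4$ to that sum for $\rho$.
\end{proof}

\section{Central summaries}\label{sec:mean}

From now on $N\ge2n$, the set $S$ is a uniformly random set of $n$ leaves, and $T=T_S$. We observe only the unlabelled ranked shape of $T$. Let $\mu$ be the law of $\Phi_T$, and let $M=\E\Phi_T$.

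A \emph{Fr\'echet mean} is a shape $\bar T$ of the same type, with $n$ leaves, that minimizes $\E\,d_2(T,\bar T)^2$. The minimum is the \emph{Fr\'echet variance} $V$. As in \citet{SP}, the Fr\'echet means are the shapes closest to $M$, because
\begin{equation}\label{eq:V}
\E\,d_2(T,\bar T)^2=\E\|\Phi_T-M\|_2^2+\|\Phi_{\bar T}-M\|_2^2.
\end{equation}
We need to know that the last term is $o(n^3)$. The following crude bound suffices.

\begin{proposition}\label{prop:round}
Every Fr\'echet mean satisfies $\|\Phi_{\bar T}-M\|_2\le Cn\log^4n$.
\end{proposition}

The proof, in Appendix~\ref{app:round}, adapts the dyadic rounding argument of \citet{Beck}. For doubly stochastic matrices with no constraint on the support, \citet{Maga} gives a sharper rounding.

\section{Measures of dispersion}\label{sec:var}

\subsection{The Fr\'echet variance}

Let $\Phi_{\mathrm{unb}}$ be the array of the isochronous caterpillar. Its entries are $k$ on the diagonal and $k-1$ for $k<l$, and it dominates every other isochronous array entrywise.

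\begin{theorem}\label{thm:var}
(a) For every population with $N\ge2n$, we have $V\le Cn^3$.

(b) For every $\delta>0$ there are $c>0$ and $n_1$ such that $V\ge cn^3$ for all $n\ge n_1$ and every isochronous population with $N\ge2n$ and $\|M-\Phi_{\mathrm{unb}}\|_2\ge\delta n^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(a), exchanging one sampled leaf for another changes each entry of $\Phi_T$ by at most $20$. If the leaves are revealed one at a time, the Doob martingale of an entry therefore has increments at most $20$, and the entry has variance at most $400n$. Part (a) follows from \eqref{eq:V} and Proposition~\ref{prop:round}. Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

The entries of $\Phi_T$ do not always obey a central limit theorem.

\begin{example}\label{ex}
Let $n=m^2$ and $N=2n$. Group the leaves into $n$ pairs, and build an isochronous population in $m$ rounds. In each round, $m$ pairs first split off a spine one at a time, and then each of them splits into its two leaves. The last pair is the end of the spine.

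The number $K(k)=k-\Phi_T(k,n)$ counts the lineages in epoch $k$ that have yet to split. It lies in $[0,m+1]$ and moves by at most one per epoch. It is at most $1$ at the end of a round. With probability tending to one, it is $(1/4+o(1))m$ after the first stage of a given round, which lasts $(3/4+o(1))m$ epochs. Up to an error of one, the epoch at which round $g$ ends is hypergeometric with mean $gm$. Its variance has order $m^2$ when $g/m$ is bounded away from $0$ and $1$.

Hence, for $n/3\le k\le2n/3$, each of the events $K(k)\le m/12$ and $K(k)\ge m/6$ has probability bounded away from zero. So $\Phi_T(k,n)$ has standard deviation of order $\sqrt n$, but takes values in an interval of length $\sqrt n+1$. It is not asymptotically normal.
\end{example}

\subsection{An unbiased covariance estimator}

For a vector-valued function $f$ of sets and a number $q\in(0,1)$, define
\begin{equation}\label{eq:Gamma}
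\Gamma(A)=-\sum_{\emptyset\ne W\subseteq A}(-q)^{|W|}\,c_W(f,A)\,c_W(f,A)^{\top},\qquad
\gamma(A)=\sum_{v\in A}\big(f(A)-f(A\setminus\{v\})\big).
\end{equation}
The terms of $\Gamma$ with $|W|=1$ form a delete-one jackknife, and the other terms correct its bias.

\begin{proposition}\label{prop:unbiased}
Let $B$ contain each element of a finite set independently with probability $1-q$. Then
\[
\E\,\Gamma(B)=\Cov f(B),\qquad q\,\E\,\gamma(B)=\Cov(f(B),|B|).
\]
If the coordinates of $f$ are basic statistics, the entries of $\Gamma(A)$ are at most $16|A|^2$ in absolute value, and those of $\gamma(A)$ are at most $2|A|$.
\end{proposition}

\begin{proof}
Since $c_\emptyset(f,A)=f(A)$, the first identity amounts to
\[
\E\sum_{W\subseteq B}(-q)^{|W|}c_W(g,B)\,c_W(g',B)=\E g(B)\,\E g'(B)
\]
for scalar functions $g,g'$. By bilinearity, we may take $g$ and $g'$ to be the indicators of missing sets $W_1$ and $W_2$. On subsets of $B$, these are the basis functions in \eqref{eq:mob} indexed by $B\cap W_1$ and $B\cap W_2$. The sum therefore equals $\one\{B\cap(W_1\triangle W_2)=\emptyset\}(-q)^{|B\cap W_1\cap W_2|}$. Its mean is
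\[
q^{|W_1\triangle W_2|}\big(q-(1-q)q\big)^{|W_1\cap W_2|}=q^{|W_1|+|W_2|},
\]
as required. For the second identity, sum over $v$ the relation
\[
\Cov(f(B),\one\{v\in B\})=q\,\E\big[\one\{v\in B\}(f(B)-f(B\setminus\{v\}))\big].
\]
The bounds follow from Lemma~\ref{lem:basic}(a) and (c).
\end{proof}

For a general $f$, the series can be exponentially large. Even the bound $16|A|^2$ is too large for the whole sample, whose covariances are $O(n)$. We will apply the series to many small pieces and add the results.

\subsection{Resampling algorithm}

Set
\[
L=\lceil n^{1/40}\rceil,\qquad J=L^2,\qquad R=\lfloor n/L\rfloor,\qquad n^\circ=n-R,\qquad q^\circ=\frac{N-n}{N-R}.
\]
Divide the epochs into $J$ groups by putting $k_i=\lfloor ie/J\rfloor$, and write $[k]=i$ when $k_{i-1}<k\le k_i$. We use vectors $z\in\mathbb R^d$, where $d=J(J+3)/2$, with coordinates $z_i$ for $1\le i\le J$ and $z_{ij}=z_{ji}$ for $1\le i\le j\le J$. Such a vector acts on an array by
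\begin{equation}\label{eq:Psi}
(\Psi_z\Phi)(k,l)=\Phi\big(k-z_{[k]},\,l-z_{[l]}\big)+z_{[k][l]}.
\end{equation}
Thus the $z_i$ perturb the ranks and the $z_{ij}$ perturb the counts.

\begin{algorithm}[ht]
\caption{Replicates of the $\mathbf F$-matrix from one ranked tree shape}\label{alg}
\textbf{Input:} a ranked shape $T$ with $n$ leaves, and the population size $N$.
\begin{enumerate}
\item Draw $T$ in the plane, tossing a fair coin at each branching to order the two children. Choose a uniformly random set $Q$ of $R$ leaves. These separate the other leaves into runs $S_0,\dots,S_R$, some of which may be empty.
\item Regard $T$ itself as a population. Let $\hat f(A)\in\mathbb R^d$ have coordinates $\rho_A(k_i)$ and $G_A(k_i,k_j)$.
\item Using \eqref{eq:Gamma} with $f=\hat f$ and $q=q^\circ$, compute
\[
\hat\gamma=\sum_{r=0}^R\gamma(S_r),\qquad \hat\Sigma=\sum_{r=0}^R\Gamma(S_r)-\frac{q^\circ}{n^\circ}\,\hat\gamma\hat\gamma^{\top}.
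\]
Let $\hat\Sigma_+$ be $\hat\Sigma$ with its negative eigenvalues replaced by zero.
\item For each replicate, draw $Z\sim N(0,\hat\Sigma_+)$ and return $\Phi^*=\Psi_Z\Phi_T$.
\end{enumerate}
\end{algorithm}

The rank-one term in step 3 accounts for the sample size being fixed. Each piece $S_r$ has only $O(d|S_r|)$ nonzero coefficients $c_W$, and they can be read from \eqref{eq:void}. The algorithm therefore uses polynomially many arithmetic operations and Gaussian draws.

\section{Results}\label{sec:results}

\subsection{The sampling law of the ranked tree shape}

Let $\mu^*$ be the law of $\Phi^*$ given $T$ and the random choices in step 1, and let $\E^*$ denote expectation under $\mu^*$. Let $\mathcal W$ be the quadratic Wasserstein distance for $\|\cdot\|_2$. That is, $\mathcal W(\nu,\nu')^2$ is the least value of $\E\|\Theta-\Theta'\|_2^2$ over couplings of $\Theta\sim\nu$ and $\Theta'\sim\nu'$.

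\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let the population be any isochronous or fully heterochronous ranked binary tree with $N\ge2n$ leaves. Then there is a map $\mathcal A$ on arrays, depending on the population and on $S$, which is a permutation of the cells followed by a translation, such that
\[
\E\,\mathcal W(\mathcal A\mu^*,\mu)^2\le Cn^{3-1/50}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The map $\mathcal A$ is not known to the observer. It is an isometry for both $\|\cdot\|_1$ and $\|\cdot\|_2$, so it drops out of every statement about distances.

\subsection{Fr\'echet variance, confidence balls and repeated subsamples}

Let $\hat V=\E^*\|\Phi^*-\E^*\Phi^*\|_2^2$, and let $\hat r(u)$ be the $u$-quantile of $\|\Phi^*-\E^*\Phi^*\|_2$ under $\mu^*$. Both depend only on the output of Algorithm~\ref{alg}. Fix a Fr\'echet mean $\bar T$ and let $r(u)$ be the $u$-quantile of $d_2(T,\bar T)$. This is the radius of the central interquartile ball of level $u$ in \citet{SP}.

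\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.

(a) $\E(\hat V^{1/2}-V^{1/2})^2\le Cn^{3-1/50}$. In particular, $\hat V/V\to1$ in probability, uniformly over the populations in Theorem~\ref{thm:var}(b) for each fixed $\delta$.

(b) Let $\varepsilon=n^{-1/200}$ and $2\varepsilon<\alpha<1$, and put $\hat r_\alpha=\hat r(1-\alpha+\varepsilon)+2\varepsilon n^{3/2}$. Then
\begin{align*}
\Prob\big(\text{every Fr\'echet mean is within $d_2$-distance $\hat r_\alpha$ of $T$}\big)&\ge1-\alpha-C\varepsilon,\\
\Prob\big(\hat r_\alpha\le r(1-\alpha+2\varepsilon)+4\varepsilon n^{3/2}\big)&\ge1-C\varepsilon.
\end{align*}

(c) Conditionally independent replicates $\Phi_1^*,\dots,\Phi_m^*$ can be coupled with the trees $T_1,\dots,T_m$ of new independent subsamples so that, for all $i,j$,
\[
\E\big(d_2(T_i,T_j)-\|\Phi_i^*-\Phi_j^*\|_2\big)^2\le Cn^{3-1/50},\qquad
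\E\big(d_1(T_i,T_j)-\|\Phi_i^*-\Phi_j^*\|_1\big)^2\le Cn^{5-1/50}.
\]
\end{corollary}

\begin{proof}
Condition on $S$ and step 1. Take an optimal coupling of $\Phi'\sim\mu$ with $\mathcal A\Phi^*$, and write $w=\mathcal W(\mathcal A\mu^*,\mu)$. Centring does not increase the mean square of $\Phi'-\mathcal A\Phi^*$, and $\mathcal A$ is an affine isometry. Hence $D=\|\Phi'-M\|_2$ and $D^*=\|\Phi^*-\E^*\Phi^*\|_2$ differ by at most $w$ in $L^2$. Part (a) follows from \eqref{eq:V} and Proposition~\ref{prop:round}.

By Markov's inequality, $w^2\le\varepsilon^3n^3$ with probability at least $1-C\varepsilon$. On this event, $|D-D^*|>\varepsilon n^{3/2}$ has conditional probability at most $\varepsilon$. The quantiles $r_0$ of $D$ therefore satisfy
\[
r_0(u-\varepsilon)-\varepsilon n^{3/2}\le\hat r(u)\le r_0(u+\varepsilon)+\varepsilon n^{3/2}.
\]
In particular, $\hat r_\alpha\ge r_0(1-\alpha)+\varepsilon n^{3/2}$. For large $n$, Proposition~\ref{prop:round} places every Fr\'echet mean within $\varepsilon n^{3/2}$ of $M$, and also gives $|r-r_0|\le\varepsilon n^{3/2}$. Since $\|\Phi_T-M\|_2\le r_0(1-\alpha)$ with probability at least $1-\alpha$, part (b) follows.

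For (c), take $m$ conditionally independent copies of the coupling. Then use the triangle inequality and $\|\cdot\|_1\le2n\|\cdot\|_2$.
\end{proof}

Part (b) says that the confidence ball is valid for every population, and that it is essentially no larger than the ball we would choose if the population were known. Part (c) says that the distance matrix behind a multidimensional scaling plot of repeated subsamples can be simulated from one of them.

\subsection{Dated trees}

Suppose that the events of the population have dates, and that the dates of the events of $T$ are observed. A date $a$ determines a level, and $\rho_S(a)$ can be read from the dated tree. The function $a\mapsto G_S(a,a)$ is the lineages-through-time curve, and $G_S(a,b)$ counts the branches that span the interval from $a$ to $b$. On this time scale the fluctuations are asymptotically Gaussian, and no isometry is needed.

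\begin{theorem}\label{thm:dated}
Under the assumptions of Theorem~\ref{thm:main}, the vector $Z$ of Algorithm~\ref{alg} can be coupled with a uniform subsample $S'$ of size $n$, independent of $S$ and of step 1, so that
\[
\max_{a,b}\ \E\Big(G_{S'}(a,b)-\E G_{S'}(a,b)-Z_{[\rho_S(a)][\rho_S(b)]}\Big)^2\le Cn^{1-1/50}.
\]
\end{theorem}

The proof is also in Appendix~\ref{app:main}.

\section{Discussion}\label{sec:disc}

One ranked tree contains enough information to describe its own sampling variability, with no assumption of neutrality or of regularity in the population. The variability in question comes from the choice of leaves while the population stays fixed. It does not include variation between independent runs of an evolutionary process.

The results are asymptotic. We have not optimized the exponents, and the bounds give no useful numerical guarantee at sample sizes such as $n=100$. Finding the best rate, and tuning the algorithm in practice, remain open. The replicates $\Phi^*$ are real arrays and need not encode trees.

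We have assumed that the subsample is uniform and that its ranked shape is known exactly. Combining sampling variability with the uncertainty of tree reconstruction is a natural next problem. Tied sampling dates are covered once the ties are broken by a fixed ordering of the sequences. Finally, Theorem~\ref{thm:dated} uses branch lengths, but we have not treated the weighted distances between genealogies defined by \citet{Kim}.

\appendix

\section{Proof of Proposition \ref{prop:round}}\label{app:round}

It suffices to find, for large $n$, a shape whose array is within $O(\log^4n)$ of $M$ in every cell.

Represent each branch of $T$ other than the stem by the pair $(s,t)$ of events at which it starts and ends. Put $t=e$ for an isochronous leaf. Then $s<t$, and $\Phi_T(k+1,l+1)$ counts the pairs with $s\le k$ and $t>l$, for $1\le k\le l<e$. Let $w(s,t)$ be the expected multiplicity of $(s,t)$. Let $m(s)$ be the expected number of branchings among the first $s$ events, so that $m(0)=0$, $m(e-1)=n-1$, and the increments of $m$ lie in $[0,1]$. The $w$-mass of the pairs starting by event $s$ is $2m(s)$. The mass of those ending by event $t$ is $t-1$, for $1\le t\le e-1$.

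The theorem of \citet{BF} states that real numbers can be rounded to their floors or ceilings so that the sum over each set in a given family changes by at most $\Delta$, provided that each number belongs to at most $\Delta$ sets. Apply it to $w$ and the dyadic rectangles, for which $\Delta=O(\log^2n)$. Every rectangle is a disjoint union of $O(\log^2n)$ dyadic ones. We obtain a multiset of pairs $(s,t)$ with $s<t$, called \emph{bars}, whose count in every rectangle differs from its $w$-mass by at most an integer $D=O(\log^4n)$.

Give each bar a start index and an end index by sorting the bars on $s$ and on $t$. There are at least $u_0=e-2-D$ bars. For $u\le u_0$, let $(s,t)$ be the bar with end index $u$, and let $r(u)$ be its start index. Fewer than $u$ bars end by event $t-1$, so $t-2-D<u$, and hence $s\le u+D$. Therefore
\[
r(u)\le2m(s)+D\le2m(u)+3D.
\]

We now build a tree. Begin with $h-1$ arbitrary branchings, where $h=3D+4$, and number the resulting lineages $1,\dots,h$. At step $u=1,\dots,u_0$, end lineage $r(u)$. If $\lfloor m(u)\rfloor>\lfloor m(u-1)\rfloor$, it ends in a branching, and its children receive the next two unused numbers. Otherwise it ends in a leaf. In the isochronous case $m(u)=u$, so every step is a branching. Before step $u$, the number of lineages that have been numbered is
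\[
h+2\lfloor m(u-1)\rfloor\ge h+2m(u)-4\ge r(u).
\]
As $r$ is injective, lineage $r(u)$ exists and has not yet ended. After step $u_0$, turn the remaining lineages into leaves. The resulting tree $T_1$ has $h+\lfloor m(u_0)\rfloor$ leaves, a number between $n$ and $n+h$.

For $1\le k\le l\le u_0$, the entry $\Phi_{T_1}(h+k,h+l)$ counts the numbers up to $h+2\lfloor m(k)\rfloor$ that are not among $r(1),\dots,r(l)$. The bars with $s\le k$ form an initial segment of the start order, of length $2m(k)+O(D)$. Those with $t\le l$ form an initial segment of the end order, of length $l+O(D)$. Hence $\Phi_{T_1}(h+k,h+l)=M(k+1,l+1)+O(D)$. By \eqref{eq:lip}, which also holds for $M$, we get $\Phi_{T_1}(k,l)=M(k,l)+O(D)$ for all $k,l\le e$. Finally, delete at most $h$ leaves to leave exactly $n$. By Lemma~\ref{lem:basic}(a), this changes each entry by $O(D)$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:dated}}\label{app:main}

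Throughout, $n$ is large, and $x\lesssim y$ means $x\le Cy(\log n)^C$. An event is \emph{overwhelming} if its probability is $1-O(n^{-s})$ for every $s$, uniformly in the population. The errors that we estimate have moments bounded by powers of $n$, so the complement of an overwhelming event contributes negligibly to their moments. We use the inequalities of Bernstein, McDiarmid and Efron--Stein in their standard forms \citep{BLM}. Put
\[
\eta=\sqrt{n/L},\qquad p=n/N\le1/2,
\]
and note that $R\le\eta^2$ and $d\le2L^4$.

Let $B$ contain each leaf independently with probability $p$. The event $|B|=n$ has probability at least $1/(C\sqrt n)$, and on it $B$ is a uniform $n$-subset. This gives a \emph{transfer principle}: replacing $B$ by a uniform $n$-subset multiplies the mean of a nonnegative function by at most $C\sqrt n$. In particular, overwhelming events remain overwhelming.

Define
\[
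\kappa(a)=\E\rho_B(a),\qquad X_A(a)=\rho_A(a)-\kappa(a),\qquad X_A(a,b)=G_A(a,b)-\E G_B(a,b).
\]
The function $\kappa$ is nondecreasing, starts at a value at most $1$, ends at $e$, and has steps at most $1$. Let $a_i$ be the first level with $\kappa(a_i)\ge k_i$, so that $|\kappa(a_i)-k_i|\le1$. Let $f(A)\in\mathbb R^d$ have coordinates $\rho_A(a_i)$ and $G_A(a_i,a_j)$, and put $x_A=f(A)-\E f(B)$.

\subsection{Cutting the population}

Draw the population in the plane using independent fair coins, independently of $S$. Let $Q$ be a uniform $R$-subset of $S$. The induced drawing of $T$ and the set $Q$ have the law used in step 1 of Algorithm~\ref{alg}, so we may take them to be the choices made there. Cut the ordered leaves of the population just after each leaf of $Q$. This gives intervals $I_0,\dots,I_R$ with $S_r=(S\setminus Q)\cap I_r$.

We call the drawing together with $Q$ the \emph{cutting}. Given the cutting, the intervals are fixed, and $S\setminus Q$ is a uniform $n^\circ$-subset of the leaves outside $Q$.

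A cutting is \emph{good} if $|I_r|\le3(N/R)\log^2n$ for all $r$. This event is overwhelming. Indeed, divide the ordered leaves into runs of length $t=\lceil(N/R)\log^2n\rceil$ and one shorter remainder. There are at most $R$ full runs. Since $Q$ is a uniform $R$-subset of the population, it misses a given full run with probability at most $(1-R/N)^t\le\exp(-\log^2n)$. If it meets them all, every $I_r$ has length less than $2t$.

For a fixed good cutting, $p|I_r|\lesssim L$. Hence $|B\cap I_r|\lesssim L$, both with overwhelming probability and in every fixed $L^s$ norm. By Lemma~\ref{lem:basic}(b) and McDiarmid's inequality, the cutting error of any basic statistic satisfies
\begin{equation}\label{eq:cut}
|\mathcal E(B)-\E\mathcal E(B)|\lesssim\eta
\end{equation}
with overwhelming probability. The transfer principle gives the same bound with $\mathcal E(B)$ replaced by its value at a uniform $n$-subset, keeping the centring $\E\mathcal E(B)$.

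\subsection{Regular samples}

\begin{lemma}\label{lem:reg}
With overwhelming probability, a uniform $n$-subset $A$ is \emph{regular}, meaning that

(i) $|X_A(a)|,\ |X_A(a,b)|\lesssim\sqrt{nL}$ for all levels $a,b$;

(ii) $|X_A(a)-X_A(a')|,\ |X_A(a,b)-X_A(a',b')|\lesssim\eta$ whenever $|\kappa(a)-\kappa(a')|$ and $|\kappa(b)-\kappa(b')|$ are at most $2e/J$.
\end{lemma}

\begin{proof}
By the transfer principle, it suffices to treat $B$. Fix any good cutting, and first consider fixed levels. By \eqref{eq:cut}, we may replace each basic statistic $g(B)$ by the sum of the independent terms $g(B\cap I_r)$. We set a term to zero if $|B\cap I_r|>L\log^3n$. With overwhelming probability this changes nothing, and it changes the means negligibly. There are $R+1$ terms, each $\lesssim L$, so Bernstein's inequality gives (i).

For (ii), allow differences in $\kappa$ up to $3e/J$. Let $\zeta_r$ be the difference of the two statistics evaluated at $B\cap I_r$. By \eqref{eq:lip}, \eqref{eq:G}, \eqref{eq:events} and the monotonicity of $\rho_B$,
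\[
\sum_r\E|\zeta_r|\le2|\kappa(a)-\kappa(a')|+2|\kappa(b)-\kappa(b')|\le12e/J.
\]
After truncation, $|\zeta_r|\lesssim L$, so the total variance is $\lesssim Ln/J=\eta^2$. Bernstein's inequality bounds the deviation by $\lesssim\eta+L\lesssim\eta$.

It remains to treat all levels at once, although $N$ is unbounded. For each integer $m$, select the first and last level with $m\le\kappa<m+1$. There are $O(n)$ selected levels, so a union bound covers them. Any level $a$ lies between selected levels $a^-\le a\le a^+$ with $\kappa(a^+)-\kappa(a^-)\le1$. The bound just proved gives $\rho_B(a^+)-\rho_B(a^-)\lesssim\eta$. By monotonicity and \eqref{eq:lip}, replacing $a$ by $a^-$ changes $X_B(a)$ and $X_B(a,b)$ by $\lesssim\eta$.
\end{proof}

If $A$ is regular and $i=[\rho_A(a)]$, then (i) gives
\begin{equation}\label{eq:near}
|\kappa(a)-\kappa(a_i)|\le2e/J,
\end{equation}
because $\sqrt{nL}$ is smaller than $e/J$ by a power of $n$.

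\subsection{Gaussian approximation}

Fix a good cutting. For random vectors, write $Y\approx Y'$ if each coordinate of $Y-Y'$ has $L^2$ norm $\lesssim\eta$. Let $H(A)=\sum_rf(A\cap I_r)$. Let $B^\circ$ contain each leaf outside $Q$ independently with probability $p^\circ=1-q^\circ=n^\circ/(N-R)$. Put $\xi=|B|-n$ and $\xi^\circ=|B^\circ|-n^\circ$, both of which have mean zero. Define the regression residuals
\[
Y=H(B)-\E H(B)-\beta\xi,\qquad Y^\circ=H(B^\circ)-\E H(B^\circ)-\beta^\circ\xi^\circ,
\]
where $\beta,\beta^\circ\in\mathbb R^d$ make $Y$ uncorrelated with $\xi$, and $Y^\circ$ with $\xi^\circ$. Let $\Sigma^\circ=\Cov Y^\circ$.

\begin{lemma}\label{lem:gauss}
For each good cutting, there is a coupling of $B$, $B^\circ$, a uniform $n$-subset $S'$ of the population, and $Z^\circ\sim N(0,\Sigma^\circ)$, such that $x_{S'}\approx Y\approx Y^\circ\approx Z^\circ$.
\end{lemma}

\begin{proof}
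\emph{Step 1: $x_{S'}\approx Y$.} Obtain $S'$ from $B$ by removing $\xi$ uniformly chosen leaves if $\xi>0$, and by adding $|\xi|$ uniformly chosen leaves if $\xi<0$. Then $S'$ is a uniform $n$-subset. Let $\mathcal M$ be the set of modified leaves. It is drawn from a pool which is either $B$, of size at least $n$, or its complement, of size at least $N/2$. With overwhelming probability, $|\xi|\lesssim\sqrt n$ and each interval holds a fraction $\lesssim L/n$ of the pool.

By \eqref{eq:cut}, $x_{S'}\approx H(S')-\E H(B)$. Fix a coordinate and put $D_v=H(B\cup\{v\})-H(B\setminus\{v\})$. Then $|D_v|\le2$. The variable $D_v$ depends only on the interval containing $v$, and is independent of $\one\{v\in B\}$. Also $\beta=N^{-1}\sum_v\E D_v$, so $|\beta|\le2$. If $K$ elements of $\mathcal M$ share an interval with another element of $\mathcal M$, then
\[
H(B)-H(S')-\beta\xi=\sgn(\xi)\sum_{v\in\mathcal M}(D_v-\beta)+O(K).
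\]
On the overwhelming event above, $\E[K\mid B]\lesssim\xi^2L/n\lesssim L$ and $K\le|\xi|$. Thus $\E K^2\lesssim L\sqrt n$.

Given $B$, the sum over $\mathcal M$ has variance at most $16|\xi|$. Its conditional mean is $|\xi|$ times the average of $D_v-\beta$ over the pool. The sums $\sum_{v\in B}(D_v-\beta)$ and $\sum_{v\notin B}(D_v-\beta)$ have mean zero, and each is a sum of independent contributions from the intervals. Their variances are $\lesssim RL^2\le nL$ and $\lesssim R(LN/n)^2\le LN^2/n$, respectively. The average over the pool therefore has mean square $\lesssim L/n$, and the conditional mean has mean square $\lesssim L$. Altogether,
\[
\E\big(H(B)-H(S')-\beta\xi\big)^2\lesssim L\sqrt n\le\eta^2 .
\]

\emph{Step 2: $Y\approx Y^\circ$.} We have $0\le p-p^\circ\le R/N$. Obtain $B^\circ$ by keeping each leaf of $B\setminus Q$ independently with probability $p^\circ/p$. The counts $|(B\setminus B^\circ)\cap I_r|$ are sums of independent indicators with means at most $1+(R/N)|I_r|\lesssim1$. Different intervals are independent. So $\xi-\xi^\circ$, and each coordinate of $H(B)-H(B^\circ)$, have variance $\lesssim R\le\eta^2$.

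Fix a coordinate, and let $h$ and $h^\circ$ be the centred versions of $H(B)$ and $H(B^\circ)$. Let $P$ and $P^\circ$ be the orthogonal projections in $L^2$ onto the lines through $\xi$ and $\xi^\circ$. The operator norm of $P-P^\circ$ is the sine of the angle between these lines, so it is at most $\|\xi-\xi^\circ\|/\|\xi\|$. The Efron--Stein inequality gives $\|h\|^2\le4Np(1-p)=4\|\xi\|^2$. Therefore
\[
\|Y-Y^\circ\|=\|(I-P^\circ)(h-h^\circ)+(P^\circ-P)h\|\le\|h-h^\circ\|+2\|\xi-\xi^\circ\|\lesssim\eta.
\]

\emph{Step 3: $Y^\circ\approx Z^\circ$.} We use Yurinskii's coupling \citep[Chapter 10, Theorem 10]{Pollard}. It states that if $y_r$ are independent centred vectors in $\mathbb R^d$ and $\eta>0$, then $\sum_ry_r$ can be coupled with a centred Gaussian vector $Z^\circ$ of the same covariance so that
\[
\Prob\Big(\Big|\sum_ry_r-Z^\circ\Big|>3\eta\Big)\le C\tau\Big(1+\frac{|\log\tau|}{d}\Big),\qquad \tau=d\,\eta^{-3}\sum_r\E|y_r|^3 .
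\]
Here $|\cdot|$ is the Euclidean norm. Take $y_r$ to be the contribution of $I_r$ to $Y^\circ$. The coordinates of $\beta^\circ$ are at most $2$ in absolute value, as for $\beta$, so those of $y_r$ are $\lesssim L$ in every fixed $L^s$ norm. Hence
\[
\tau\lesssim d^{5/2}RL^3\eta^{-3}\lesssim L^{27/2}n^{-1/2}.
\]
The coordinates of $Y^\circ$ and $Z^\circ$ have fourth moments $\lesssim(RL^2)^2\le(nL)^2$. By Cauchy--Schwarz, each coordinate of $Y^\circ-Z^\circ$ has mean square
\[
\lesssim\eta^2+nL\cdot L^{27/4}n^{-1/4}=\eta^2\big(1+L^{35/4}n^{-1/4}\big)\lesssim\eta^2 .\qedhere
\]
\end{proof}

\subsection{The estimated covariance}

\begin{lemma}\label{lem:cov}
Conditionally on $S$ and the cutting, there is a coupling of a uniform $n$-subset $S'$ with $Z\sim N(0,\hat\Sigma_+)$ such that each coordinate of $x_{S'}-Z$ has unconditional mean square $\lesssim\eta^2$.
\end{lemma}

\begin{proof}
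On a cutting that is not good, use any coupling. Fix a good one. Let $\Gamma$ and $\gamma$ be defined by \eqref{eq:Gamma} with the function $f$ and $q=q^\circ$. Put $\bar\gamma=\E\sum_r\gamma(B^\circ\cap I_r)$. Since $\Var\xi^\circ=n^\circ q^\circ$, Proposition~\ref{prop:unbiased} gives
\[
\Sigma^\circ=\E\sum_r\Gamma(B^\circ\cap I_r)-\frac{q^\circ}{n^\circ}\bar\gamma\bar\gamma^\top .
\]
By the same proposition and independence, the entries of $\sum_r\Gamma(B^\circ\cap I_r)$ have variance $\lesssim RL^4\le nL^3$. Those of $\sum_r\gamma(B^\circ\cap I_r)$ have variance $\lesssim nL$.

Let $\tilde\Sigma$ be computed as $\hat\Sigma$ is, but with $f$ in place of $\hat f$. The set $S\setminus Q$ has the law of $B^\circ$ given $|B^\circ|=n^\circ$, so the transfer principle applies to it. It multiplies the two mean squared deviations above by at most $C\sqrt n$. The coordinates of $\bar\gamma$ and of $\sum_r\gamma(S_r)$ are at most $2n^\circ$ in absolute value. Hence each entry of $\tilde\Sigma-\Sigma^\circ$ has $L^2$ norm $\lesssim n^{3/4}L^{3/2}$.

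Now average over the cutting as well, and compare $\tilde\Sigma$ with $\hat\Sigma$. On subsets of $S$, the function $\hat f$ is obtained from $f$ by replacing each $a_i$ with a level $\hat a_i$ such that $\rho_S(\hat a_i)=k_i$. With overwhelming probability, $S$ is regular and $\max_r|S_r|\lesssim L$. Then $|\rho_S(a_i)-\rho_S(\hat a_i)|\lesssim\sqrt{nL}$. The events of the trees $T_{S_r}$ are distinct events of $T_S$, so for each $i$ there are $\lesssim\sqrt{nL}$ pieces with $\rho_{S_r}(a_i)\neq\rho_{S_r}(\hat a_i)$.

A given entry of the matrices involves at most four levels. Outside the exceptional pieces for these levels, the relevant coordinates of $f$ and $\hat f$ agree on all subsets of $S_r$. Each exceptional piece changes the entry by $\lesssim L^2$, including its effect on the rank-one term. So the entries of $\hat\Sigma-\tilde\Sigma$ are $\lesssim n^{1/2}L^{5/2}$.

The map $\hat\Sigma\mapsto\hat\Sigma_+$ is the projection, in Frobenius norm, onto the convex cone of positive semidefinite matrices, which contains $\Sigma^\circ$. Therefore
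\[
\E\|\hat\Sigma_+-\Sigma^\circ\|_F\le\E\|\hat\Sigma-\Sigma^\circ\|_F\lesssim d\,n^{3/4}L^{3/2}\lesssim n^{3/4}L^{11/2}\lesssim\eta^2 .
\]

Given the cutting, take the coupling of Lemma~\ref{lem:gauss} independently of $S$. Write $Z^\circ=(\Sigma^\circ)^{1/2}\zeta$ with $\zeta$ standard Gaussian, and set $Z=\hat\Sigma_+^{1/2}\zeta$. Positive semidefinite matrices satisfy $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\mathrm{op}}^2\le\|\Sigma_1-\Sigma_2\|_{\mathrm{op}}$ \citep[Theorem X.1.1]{Bhatia}. So each coordinate of $Z-Z^\circ$ has mean square $\lesssim\eta^2$, and the result follows.
\end{proof}

\subsection{From levels to ranks}

Suppose that $S$ and $S'$ are regular. Write $\Phi=\Phi_{T_S}$, $\Phi'=\Phi_{T_{S'}}$, $x=x_S$ and $x'=x_{S'}$. In this subsection, $\tilde O(y)$ denotes a quantity whose absolute value is $\lesssim y$.

Given epochs $k,l$, choose levels with $\rho_{S'}(a)=k$ and $\rho_{S'}(b)=l$. By \eqref{eq:near} for $S'$, and Lemma~\ref{lem:reg}(ii) for both samples,
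\begin{align*}
\rho_S(a)&=k-(x'-x)_{[k]}+\tilde O(\eta),\qquad \rho_S(b)=l-(x'-x)_{[l]}+\tilde O(\eta),\\
G_{S'}(a,b)&=G_S(a,b)+(x'-x)_{[k][l]}+\tilde O(\eta).
\end{align*}
Using \eqref{eq:lip} and \eqref{eq:G}, we obtain for every cell
\begin{equation}\label{eq:transport}
\Phi'(k,l)=(\Psi_{x'-x}\Phi)(k,l)+\tilde O(\eta).
\end{equation}

The algorithm imitates $\Psi_{x'}\Phi$, and the unknown term $x$ is removed by an isometry. Call an epoch $k$ \emph{interior} if $k+\lfloor x_{[k]}\rfloor$ is an epoch in the same group as $k$. The number of other epochs is $\lesssim J\sqrt{nL}$. The map $k\mapsto k+\lfloor x_{[k]}\rfloor$ is injective on interior epochs. Extend it to a permutation $\pi$ of $\{1,\dots,e\}$, and define
\[
(\mathcal A\Theta)(k,l)=(\Theta-\Phi)(\pi k,\pi l)+(\Psi_{-x}\Phi)(k,l).
\]
As arrays are symmetric, this is a permutation of the cells followed by a translation. It depends only on $S$ and the population. If $S$ is not regular, we let $\mathcal A$ be the identity.

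If $k$ and $l$ are both interior, then $(\Psi_{-x}\Phi)(k,l)=\Phi(\pi k,\pi l)-x_{[k][l]}+O(1)$. Since $[\pi k]=[k]$ and $[\pi l]=[l]$, it follows that
\[
(\mathcal A\Psi_{x'}\Phi)(k,l)=(\Psi_{x'}\Phi)(\pi k,\pi l)-x_{[k][l]}+O(1)=(\Psi_{x'-x}\Phi)(k,l)+O(1).
\]
There are $\lesssim nJ\sqrt{nL}$ other cells. In each of them, $\mathcal A\Psi_{x'}\Phi$ and $\Psi_{x'-x}\Phi$ both differ from $\Psi_{-x}\Phi$ by at most $5\|x'\|_\infty\lesssim\sqrt{nL}$. Combining this with \eqref{eq:transport},
\begin{equation}\label{eq:iso}
\|\Phi'-\mathcal A\Psi_{x'}\Phi\|_2^2\lesssim n^2\eta^2+n^{5/2}L^{7/2}\lesssim n^3/L .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use the coupling of Lemma~\ref{lem:cov}. Given $S$ and the cutting, $\Phi'$ has law $\mu$ and $\Psi_Z\Phi$ has law $\mu^*$. By \eqref{eq:lip}, the arrays $\Psi_{x'}\Phi$ and $\Psi_Z\Phi$ differ in cell $(k,l)$ by at most
\[
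2|(x'-Z)_{[k]}|+2|(x'-Z)_{[l]}|+|(x'-Z)_{[k][l]}|.
\]
Hence $\E\|\Psi_{x'}\Phi-\Psi_Z\Phi\|_2^2\lesssim n^2\eta^2=n^3/L$. Both samples are regular with overwhelming probability, and $\mathcal A$ is an isometry. So \eqref{eq:iso} gives
\[
\E\|\Phi'-\mathcal A\Psi_Z\Phi\|_2^2\lesssim n^3/L\le n^{3-1/40}.
\]
The logarithmic factors are absorbed by weakening the exponent to $3-1/50$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dated}]
Use the same coupling and fix $a,b$. Put $i=[\rho_S(a)]$ and $j=[\rho_S(b)]$. If $S$ is regular, \eqref{eq:near} confines $(i,j)$ to a deterministic set of $O(1)$ pairs. If $S'$ is also regular, then $X_{S'}(a,b)=x'_{ij}+\tilde O(\eta)$. Summing the bound of Lemma~\ref{lem:cov} over the possible pairs gives $\E(X_{S'}(a,b)-Z_{ij})^2\lesssim\eta^2$. Given $S$ and the cutting, $Z_{ij}$ has mean zero. So $|\E X_{S'}(a,b)|\lesssim\eta$, and we may centre $G_{S'}(a,b)$ at its own mean.
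\end{proof}

\section{Proof of Theorem \ref{thm:var}(b)}\label{app:lower}

We keep the notation of Appendix~\ref{app:main}, and we may assume $\delta\le1$. The positive constants $c,c_1,c_2,\theta$ depend only on $\delta$. The population is isochronous, so $e=n$ and the last level is $N$. For a level $a$, define
\[
K_1=\sum_{U\in\Pi_a}\one\{|B\cap U|\ge1\},\quad K_2=\sum_{U\in\Pi_a}\one\{|B\cap U|\ge2\},\quad K_3=\sum_{U\in\Pi_a}(|B\cap U|-2)_+ .
\]
Then $\rho_B(a)=K_1$, $G_B(a,N)=K_1-K_2$ and $|B|=K_1+K_2+K_3$. Write $\lambda(a)=\E K_2$. A branching of $T_B$ changes $K_2$ by at most one, so $|\lambda(a)-\lambda(a')|\le|\kappa(a)-\kappa(a')|$.

\emph{Step 1: choosing levels.} By hypothesis, some cell has $\Phi_{\mathrm{unb}}(k,l)-M(k,l)\ge\delta n$. Since $M(k,l)\ge M(k,n)$, we get $k-M(k,n)\ge\delta n$. Take a level $a$ with $|\kappa(a)-k|\le1$. By Lemma~\ref{lem:reg}(i) and \eqref{eq:lip}, $\lambda(a)\ge\delta n-o(n)$. Hence $\kappa(a)\le n-\lambda(a)\le(1-\delta)n+o(n)$.

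As $\lambda(1)\le1$, there is a level $a_*\le a$ with $\lambda(a_*)=\delta n/2+O(1)$, and $\kappa(a_*)\ge\lambda(a_*)$. At least $\delta J/5$ indices $i$ therefore satisfy $|\kappa(a_i)-\kappa(a_*)|\le\delta n/8$. At each such level $a_i$,
\[
\E K_2\ge\delta n/4,\qquad \E K_3=n-\kappa(a_i)-\lambda(a_i)\ge\delta n/5,\qquad k_i\le(1-\delta/2)n .
\]
Fix one of these indices.

\emph{Step 2: a variance that regression cannot remove.} We claim that, for all real $s,u$,
\begin{equation}\label{eq:nondeg}
\Var\big(G_B(a_i,N)+s\rho_B(a_i)+u|B|\big)\ge c_1n .
\end{equation}
The variable equals $\alpha_1K_1+\alpha_2K_2+uK_3$, where $\alpha_1=1+s+u$ and $\alpha_2=u-1$. It is a sum of independent terms, one for each clade $U\in\Pi_{a_i}$.

Clades with $p|U|>16/\delta$ number at most $\delta n/16$. Clades with $p|U|<\delta/8$ contribute at most $\sum(p|U|)^2/2\le\delta n/16$ to $\E K_2$. So at least $\delta n/8$ clades have $|U|\ge2$ and $\delta/8\le p|U|\le16/\delta$. Since $p\le1/2$, each of them contains $0$, $1$ or $2$ leaves of $B$ with probability at least $c$ apiece. Its term then equals $0$, $\alpha_1$ or $\alpha_1+\alpha_2$. The variance is thus at least $cn(\alpha_1^2+\alpha_2^2)$, which proves \eqref{eq:nondeg} unless $|\alpha_1|+|\alpha_2|\le\delta/40$.

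In the remaining case, $u\ge1/2$. Proposition~\ref{prop:unbiased} gives $\Cov(K_3,|B|)\ge(1-p)\E K_3\ge\delta n/10$. As $\Var|B|\le n$, the standard deviation of $K_3$ is at least $\delta\sqrt n/10$. Those of $K_1$ and $K_2$ are at most $\sqrt n$, since both are sums of independent indicators with mean at most $n$. The standard deviation in \eqref{eq:nondeg} is therefore at least $\delta\sqrt n/20-\delta\sqrt n/40$, which proves the claim.

Now let $k_j\ge(1-\theta)n$, where $\theta<\delta/2$, so that $j>i$. The difference $G_B(a_i,a_j)-G_B(a_i,N)$ is a sum of independent indicators with mean at most $2\theta n$, by \eqref{eq:lip}. So its variance is at most $2\theta n$. The variable $|B|-\rho_B(a_j)=\sum_{U\in\Pi_{a_j}}(|B\cap U|-1)_+$ has mean at most $\theta n$. The number of leaves of $B$ whose removal changes it is at most twice its value, so its variance is at most $2\theta n$ by Efron--Stein. For small enough $\theta$, \eqref{eq:nondeg} yields
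\[
\Var\big(G_B(a_i,a_j)+s\rho_B(a_i)+t\rho_B(a_j)+u|B|\big)\ge c_1n/4
\]
for all real $s,u$ and all $|t|\le2$. Fix a good cutting. Since $\eta$ is smaller than $\sqrt n$ by a power of $n$, \eqref{eq:cut} and Lemma~\ref{lem:gauss} now give
\begin{equation}\label{eq:nondeg2}
\Var\big(Z^\circ_{ij}+sZ^\circ_i+tZ^\circ_j\big)\ge c_2n\qquad\text{for }|s|,|t|\le2 .
\end{equation}

\emph{Step 3: passing to ranks.} Fix a regular set $S$ and a cell with $[k]=i$ and $[l]=j$. By \eqref{eq:transport} and Lemma~\ref{lem:gauss}, $\Phi_{T_{S'}}(k,l)$ is within $o(\sqrt n)$ in $L^2$ of $Z^\circ_{ij}+g(Z_i^\circ,Z_j^\circ)$, where
\[
g(y,y')=\Phi_{T_S}(k+x_i-y,\ l+x_j-y')-x_{ij}.
\]
Smoothing $g$ changes it by $O(1)$, so we may assume that it is smooth with partial derivatives bounded by $2$. By Gaussian integration by parts, the orthogonal projection of $g(Z_i^\circ,Z_j^\circ)$ onto the span of the coordinates of $Z^\circ$ is $sZ^\circ_i+tZ_j^\circ$, where $s=\E\,\partial_1g$ and $t=\E\,\partial_2g$. Projection cannot increase variance, so \eqref{eq:nondeg2} gives $\Var\Phi_{T_{S'}}(k,l)\ge c_2n/2$ for large $n$.

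There are at least $\delta J/5$ choices of $i$ and $\theta J$ choices of $j$, so this holds for at least $cn^2$ cells. By \eqref{eq:V}, $V\ge cn^3$. \qed

\end{document}
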